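\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PF}{\textsc{Project and Forget}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Convergence Before Feasibility:\\ A Short Analysis of Project and Forget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric constrained problems have too many constraints to be examined cyclically. The
\PF{} algorithm of Sonthalia and Gilbert obtains constraints from a separation oracle
and discards those whose multipliers vanish. Their main theorem states that, for linear
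inequality constraints, the algorithm converges to the optimal solution, and does so
linearly if the Hessian at the solution is positive definite.

We give a short, self-contained proof of this theorem under its original hypotheses, for
both deterministic and random oracles. We first show that the iterates converge whatever
the oracle returns, so the oracle is needed only to check that the limit is feasible. We
then obtain the linear rate directly, with no reduction to quadratic objectives.
\end{abstract}

\section{Introduction}

Metric nearness and the relaxations of correlation clustering are convex programs with a
very large number of linear inequalities. The method of \citet{bregman} suits such
programs because each step involves one constraint, but in its classical form it cycles
through all of them. \citet{sg} introduced \PF{}, which visits only the constraints that
an oracle supplies and those with a positive multiplier. Their Theorem 1 asserts global
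convergence and an asymptotically linear rate. Three lines of earlier work bear on this
theorem.

The first is the analysis of almost cyclic orders in \citet{cz}, which Sonthalia and
Gilbert adapt. It shows that every accumulation point is feasible and optimal, and it
deduces convergence last. With an oracle, feasibility becomes the hard step. Their proof
enlarges a convergent subsequence by windows of later iterates, separates cases according
to how these windows meet the iterations, and returns to the argument for random oracles.

A second line dispenses with cyclic orders. \citet{tb} allow a Gauss--Southwell rule.
\citet{hd}, for Euclidean projections onto polyhedra, and \citet{kiwiel}, for a wide class
of costs, allow any order that visits every constraint infinitely often. Kiwiel's work is
the closest to the first half of our proof, and convergence in an arbitrary order should
be credited to these authors. As we recall it, his argument also confines the iterates
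near an accumulation point, treating slack, tight and violated constraints separately. A
deterministic oracle, however, may never return some of the constraints.

A third line concerns the rate. For quadratic objectives, \citet{idp} bound the error by
the length of the path traveled in one cycle; see also \citet{dh} and \citet{pang}.
\citet{iusem} reaches general objectives by comparing the method with the same method
applied to a Taylor polynomial of the objective. Sonthalia and Gilbert follow this route.
They treat the quadratic case through three lemmas and the set of optimal multipliers, and
then quote Iusem's comparison theorem. A different route, through an error bound for the
dual problem, is due to \citet{lt}.

Our proof evaluates one identity at three points: a feasible point, an accumulation point,
and the solution. It simplifies the earlier arguments in the following ways.
\begin{enumerate}
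\item Convergence comes first, from one inequality that covers slack, tight and violated
constraints together. Once there is a limit, each oracle takes a few lines. No enlarged
subsequences or counting arguments are needed.
\item For the rate we linearize a single inequality. This removes the separate quadratic
case, the auxiliary sequence, the comparison theorem and the set of optimal multipliers.
\item No convergence theorem or error bound is quoted.
\end{enumerate}
Several ingredients are borrowed. The identity is the three point identity of \citet{ct},
and our Step 1 is the classical dual ascent estimate \citep{cz}. Step 2 is a local form of
quasi-Fej\'er monotonicity \citep[see][]{combettes}. The path length argument and the form
of the rate come from \citet{idp}. The observation that only finitely many subspaces can
occur is adapted from \citet[Lemma 3.4]{dh}, as presented in \citet[Lemma 5.2]{pang}.

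\section{Preliminaries}

\subsection{Convex Programming}

Let $A$ be a matrix with nonzero rows $a_1,\dots,a_m\in\R^d$, and let $b\in\R^m$. We write
\[
 s(x)=b-Ax,\qquad C_i=\{x: s_i(x)\ge 0\},\qquad C=\bigcap_i C_i
\]
for the vector of slacks, the half-spaces and their intersection. The problem is
\begin{equation}\label{problem}
 \text{minimize } f(x)\quad\text{subject to } Ax\le b,
\end{equation}
where $f$ belongs to the following class.

\begin{defn}\label{defn:bregman}
Let $S\subset\R^d$ be nonempty and convex. A function $f:\overline S\to\R$ is a
\emph{Bregman function} with zone $S$, written $f\in\mathcal B(S)$, if the conditions
below hold. Here $D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ for $x\in\overline S$ and
$y\in S$.
\begin{enumerate}
\item[(i)] $f$ is continuous and strictly convex on $\overline S$, and continuously
differentiable in $S$.
\item[(ii)] Each of the functions $D(x,\cdot)$ and $D(\cdot,y)$ has bounded sublevel sets.
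\item[(iii)] $D(y,y_k)\to0$ whenever $y_k\in S$ and $y_k\to y$.
\item[(iv)] If $y_k\in S$ tends to $y$, and $x_k\in\overline S$ is bounded with
$D(x_k,y_k)\to0$, then $x_k\to y$.
\end{enumerate}
\end{defn}

Convexity gives $D\ge0$. Applying (iv) to subsequences along which $y_k$ converges, we see
that for bounded sequences $x_k\in\overline S$ and $y_k\in S$,
\begin{equation}\label{eq:close}
 D(x_k,y_k)\to0\quad\Longrightarrow\quad x_k-y_k\to0 .
\end{equation}

A point is \emph{feasible} if it lies in $C$ and in the domain $\overline S$ of $f$. As in
\citet{sg}, we assume throughout that a feasible point exists. Strict convexity allows at
most one optimal solution $x^*$. Constraint $i$ is \emph{active} if $s_i(x^*)=0$, and
\emph{inactive} otherwise.

The constraints are supplied by an oracle $\mathcal Q$ of one of two kinds.

\begin{property}\label{p:det}
Given $x$, the oracle either certifies that $x\in C$ and returns no constraints, or returns
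a set $\mathcal L$ of indices with
$\max_{i\in\mathcal L}\dist(x,C_i)\ge\phi(\dist(x,C))$. Here $\phi$ is a fixed continuous,
non-decreasing function on $[0,\infty)$ that vanishes exactly at $0$.
\end{property}

\begin{property}\label{p:rand}
For some $\tau>0$, each call returns any given constraint with probability at least $\tau$,
conditionally on the run so far.
\end{property}

\subsection{Projections}

Let $x\in S$ and let $z\in\R^m$ with $z\ge0$. A \emph{visit} to constraint $i$ finds
$p\in S$ and $\theta\in\R$ with $\nabla f(p)=\nabla f(x)+\theta a_i$ and $s_i(p)=0$. It then
replaces $(x,z)$ by $(x',z')$, where $x'\in S$ and
\begin{equation}\label{eq:visit}
 c=\min(z_i,\theta),\qquad \nabla f(x')=\nabla f(x)+c\,a_i,\qquad
 z_i'=z_i-c,\qquad z_j'=z_j\ \ (j\ne i).
\end{equation}
The point $p$ is the \emph{Bregman projection} of $x$ onto the hyperplane $\partial C_i$,
that is, the minimizer of $D(\cdot,x)$ on it. This hyperplane is \emph{strongly zone
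consistent} if, for every $x\in S$, the projections of $x$ onto $\partial C_i$ and onto all
parallel hyperplanes between $x$ and $\partial C_i$ lie in $S$. This is the standard
hypothesis under which visits are well defined \citep{cz}, and it has no other role here.

\begin{lem}\label{lem:visit}
After a visit to constraint $i$ we have $z'\ge0$, $s_i(x')\ge0$ and $z_i'\,s_i(x')=0$.
\end{lem}

\begin{proof}
Since $c\le z_i$, we have $z'\ge0$. By strict convexity,
\[
 (\theta-c)\,s_i(x')=\ip{\nabla f(p)-\nabla f(x')}{p-x'}\ge0,
\]
with equality only if $x'=p$. If $c=\theta$, then $x'=p$ and $s_i(x')=0$. Otherwise
$c=z_i<\theta$, so $z_i'=0$ and $s_i(x')\ge0$.
\end{proof}

\section{Project and Forget: Linear Inequalities}

\subsection{Algorithm}

The algorithm starts from a point $x^{(0)}\in S$ with $\nabla f(x^{(0)})=0$, multipliers
$z^{(0)}=0$ and the list $L^{(0)}=\emptyset$. Iteration $\nu=0,1,\dots$ has three phases.
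\begin{enumerate}
\item \textsc{Query.} Form $\tilde L=L^{(\nu)}\cup\mathcal Q(x^{(\nu)})$.
\item \textsc{Project.} Starting from $(x^{(\nu)},z^{(\nu)})$, visit each constraint of
$\tilde L$ once, in any order. Call the result $(x^{(\nu+1)},z^{(\nu+1)})$.
\item \textsc{Forget.} Keep $L^{(\nu+1)}=\{i\in\tilde L: z_i^{(\nu+1)}\ne0\}$.
\end{enumerate}
A multiplier changes only at a visit, and a constraint leaves the list only when its
multiplier is zero. Therefore
\begin{equation}\label{eq:memory}
 \text{if an iteration does not visit $i$, then $z_i=0$ throughout that iteration.}
\end{equation}
The \emph{truly stochastic} variant uses an oracle with Property~\ref{p:rand} and always
sets $L^{(\nu+1)}=\emptyset$, while keeping the multipliers. It need not satisfy
\eqref{eq:memory}.

\subsection{Convergence Analysis}

We call each visit a \emph{step} and write $(x^n,z^n)$ for the state after $n$ steps. Thus
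$x^{(\nu)}$ is a subsequence of $x^n$. An iteration with $\tilde L=\emptyset$ counts as one
idle step, which visits nothing and changes nothing. For a positive definite matrix $H$, we
put $\ip{u}{v}_H=u^THv$ and $\|u\|_H^2=\ip{u}{u}_H$.

\begin{thm}[{\citealp[Theorem 1]{sg}}]\label{thm:main}
Let $f\in\mathcal B(S)$, let the hyperplanes $\partial C_i$ be strongly zone consistent, and
let $x^0\in S$ satisfy $\nabla f(x^0)=0$. The following statements hold for every run of
\PF{} under Property~\ref{p:det}, and with probability $1$ under Property~\ref{p:rand}.
\begin{enumerate}
\item The sequence $x^n$ converges to the optimal solution $x^*$ of \eqref{problem}.
\item If $f$ is twice differentiable at $x^*$ with positive definite Hessian $H$, then there
is a $\rho\in(0,1)$, depending only on the problem, such that
\begin{equation}\label{eq:rate}
 \|x^{(\nu+1)}-x^*\|_H\le\rho\,\|x^{(\nu)}-x^*\|_H\qquad\text{for all large }\nu .
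\end{equation}
\end{enumerate}
\end{thm}

The proof also yields the two companion statements of Sonthalia and Gilbert. Under
Property~\ref{p:rand}, they too hold with probability $1$.

\begin{prop}\label{prop:active}
If constraint $i$ is inactive, then $z_i^n=0$ for all large $n$.
\end{prop}

\begin{cor}\label{cor:dual}
In the setting of part 2 of Theorem~\ref{thm:main}, the multipliers $z^n$ converge.
\end{cor}

\begin{rem}
Sonthalia and Gilbert write part 2 as a bound on the limit of the ratio of successive
errors. Inequality \eqref{eq:rate} gives that bound whenever the limit exists. In general
the limit has to be read as in \eqref{eq:rate}, because the ratio can be $0/0$ or can
oscillate. For example, take unit vectors $a_1,a_2\in\R^2$ with $\ip{a_1}{a_2}=t\in(0,1)$,
$b=0$, $f(x)=\frac12\|x-a_1-a_2\|^2$, and an oracle that returns both constraints. Every
step is then an orthogonal projection onto a line $\partial C_i$. The ratio is $t^2$ when an
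iteration repeats the order of the previous one, and $t$ when it reverses that order.
\end{rem}

The same argument covers the variant that forgets every constraint.

\begin{thm}\label{thm:stochastic}
Under the hypotheses of Theorem~\ref{thm:main}, the truly stochastic variant converges to
$x^*$ with probability $1$. Under the hypothesis of part 2, there is a $\rho\in(0,1)$ such
that, with probability $1$, the inequality in \eqref{eq:rate} holds for infinitely many
$\nu$.
\end{thm}

Theorem 2 of \citet{sg} states this last conclusion for positive semi-definite $H$. We make
no claim about the rate when $H$ is singular.

Subsections~\ref{sec:part1} and~\ref{sec:part2} prove the two parts of
Theorem~\ref{thm:main}. Subsection~\ref{sec:rest} proves Corollary~\ref{cor:dual} and
Theorem~\ref{thm:stochastic}.

\section{Conclusion and Future Work}

The proof gives each component of \PF{} a separate role. The visits alone make the iterates
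converge. The oracle makes the limit feasible. Remembering the constraints with positive
multipliers makes the limit optimal and makes every late iteration contract. This is why
$\rho$ does not depend on $\phi$ or $\tau$.

We have not estimated how long it takes for the linear rate to set in. Nor have we treated
the separate algorithm of Sonthalia and Gilbert for general convex sets, since our Step 2
uses the linearity of the constraints.

\section{Proofs}

Let $i(n)$ be the constraint and $c^n$ the number $c$ in the step from $x^n$ to $x^{n+1}$.
For an idle step, $c^n=0$ and $i(n)$ is arbitrary. By \eqref{eq:visit} and induction,
$\nabla f(x^n)=-A^Tz^n$. By Lemma~\ref{lem:visit}, $z^n\ge0$ and
\[
 \gamma^n:=c^n s_{i(n)}(x^{n+1})=z^n_{i(n)}\,s_{i(n)}(x^{n+1})\ge0 .
\]
Expanding the definition of $D$ and then using \eqref{eq:visit}, we obtain for every
$y\in\overline S$
\begin{equation}\label{eq:key}
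\begin{aligned}
 D(y,x^n)-D(y,x^{n+1})-D(x^{n+1},x^n)
 &=\ip{\nabla f(x^{n+1})-\nabla f(x^n)}{y-x^{n+1}}\\
 &=\gamma^n-c^n s_{i(n)}(y).
\end{aligned}
\end{equation}

\subsection{Proof of part 1 of Theorem~\ref{thm:main}}\label{sec:part1}

There are four steps. The first two hold for any order of visits.

\medskip\noindent\textbf{Step 1.} \emph{The sequence $x^n$ is bounded,
$\sum_n\gamma^n<\infty$, and $x^{n+1}-x^n\to0$.}

Let $y$ be feasible. Then $\sum_{n<N}c^ns_{i(n)}(y)=-\ip{z^N}{s(y)}\le0$, so summing
\eqref{eq:key} gives
\[
 D(y,x^N)+\sum_{n<N}\bigl(D(x^{n+1},x^n)+\gamma^n\bigr)\le D(y,x^0)
 \qquad\text{for all }N.
\]
All terms on the left are non-negative. The claims follow from
Definition~\ref{defn:bregman}(ii) and \eqref{eq:close}.

\medskip\noindent\textbf{Step 2.} \emph{The sequence $x^n$ converges.}

Let $u\in\overline S$ be an accumulation point, feasible or not. The set
\[
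 U=\{x: |s_i(u)|\le2|s_i(x)|\text{ for all }i\}
\]
is a neighborhood of $u$. If $x^{n+1}\in U$, then $|c^ns_{i(n)}(u)|\le2\gamma^n$, and
\eqref{eq:key} with $y=u$ gives
\begin{equation}\label{eq:fejer}
 D(u,x^{n+1})\le D(u,x^n)+\gamma^n .
\end{equation}
There is an $\eta>0$ such that, for all large $n$, $D(u,x^n)<\eta$ implies $x^{n+1}\in U$.
Indeed, along any subsequence with $D(u,x^n)\to0$ we have $x^n\to u$ by \eqref{eq:close},
and so $x^{n+1}\to u$ by Step 1.

Put $t^n=\min\{D(u,x^n),\eta\}$. Then $t^{n+1}\le t^n+\gamma^n$ for all large $n$: this
follows from \eqref{eq:fejer} if $t^n<\eta$, and is trivial if $t^n=\eta$. Hence
\[
 \limsup_{n\to\infty}t^n\le t^k+\sum_{n\ge k}\gamma^n\qquad\text{for all large }k.
\]
Let $k\to\infty$ along a subsequence with $x^k\to u$. The right side tends to $0$ by
Definition~\ref{defn:bregman}(iii) and Step 1. Thus $D(u,x^n)\to0$, and $x^n\to u$ by
\eqref{eq:close}.

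\medskip\noindent\textbf{Step 3.} \emph{The limit $u$ is feasible.}

A visit to $i$ ends in $C_i$, so $u$ satisfies every constraint that is visited infinitely
often.

Under Property~\ref{p:rand}, any $r$ consecutive calls all miss a given constraint with
probability at most $(1-\tau)^r$. With probability $1$, therefore, every constraint is
visited infinitely often, and $u\in C$.

Under Property~\ref{p:det}, for large $\nu$ the oracle returns only constraints that are
visited infinitely often, as there are finitely many constraints. These half-spaces contain
$u$, so $\phi(\dist(x^{(\nu)},C))\le\|x^{(\nu)}-u\|$. This also holds when the oracle
certifies $x^{(\nu)}\in C$. In the limit $\phi(\dist(u,C))=0$, and $u\in C$.

\medskip\noindent\textbf{Step 4.} \emph{The limit $u$ is optimal.}

Suppose that $s_i(u)>0$. We claim that $z^n_i=0$ for all large $n$. If $i$ is visited
finitely often, this follows from \eqref{eq:memory}. If it is visited infinitely often,
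then every late visit ends with $s_i>0$, and so leaves $z_i=0$ by Lemma~\ref{lem:visit}.

Consequently $\ip{z^n}{s(u)}=0$ for all large $n$. For such $n$ and any feasible $y$, the
relation $\nabla f(x^n)=-A^Tz^n$ gives
\[
 f(y)-f(u)=D(y,x^n)-D(u,x^n)+\ip{z^n}{s(y)-s(u)}\ge-D(u,x^n).
\]
The right side tends to $0$, so $u=x^*$. This proves part 1, and the claim above is
Proposition~\ref{prop:active}. \qed

\subsection{Proof of part 2 of Theorem~\ref{thm:main}}\label{sec:part2}

We first define the constant in the rate. For a set $J$ of active constraints, let
\[
 V_J=\operatorname{span}\{a_i:i\in J\},\qquad
 p_J(v)=\max_{i\in J}\frac{|\ip{a_i}{v}|}{\|a_i\|_{H^{-1}}},
\]
with $V_\emptyset=\{0\}$ and $p_\emptyset=0$. The function $p_J$ is a seminorm, and
$p_J(v)\le\|v\|_H$ by the Cauchy--Schwarz inequality. If $Hv\in V_J$ and $p_J(v)=0$, then
$\ip{Hv}{v}=0$, so $v=0$. Thus $p_J$ is a norm on $H^{-1}V_J$. There are finitely many sets
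$J$, so some $\mu\in(0,1]$, depending only on the problem, satisfies
\begin{equation}\label{eq:mu}
 p_J(v)\ge\mu\|v\|_H\qquad\text{whenever }Hv\in V_J .
\end{equation}

Call the steps from $x^k$ to $x^K$ a \emph{sweep} if they visit every $i$ with $z_i^K>0$.
By \eqref{eq:memory}, each iteration is a sweep of at most $m$ steps. Part 2 therefore
follows from part 1, Proposition~\ref{prop:active} and the next lemma with $M=m$.

\begin{lem}\label{lem:sweep}
Suppose that $x^n\to x^*$ and that the multipliers of the inactive constraints are
eventually zero. Let $M\ge1$ and $\rho>\sqrt{M/(M+\mu^2)}$. For all large $k$, every sweep
from $x^k$ to $x^K$ of at most $M$ steps satisfies $\|x^K-x^*\|_H\le\rho\|x^k-x^*\|_H$.
\end{lem}

\begin{proof}
Write
\[
 w^n=x^n-x^*,\quad v^n=H^{-1}\bigl(\nabla f(x^n)-\nabla f(x^*)\bigr),\quad
 e_n=\|w^n\|_H,\quad \ell_n=\|x^{n+1}-x^n\|_H .
\]
Since $\nabla f$ has derivative $H$ at $x^*$, there is a sequence $\delta_n\downarrow0$ with
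\begin{equation}\label{eq:linearize}
 \|v^n-w^n\|_H\le\delta_ne_n .
\end{equation}
Take $k$ so large that $\delta_k<\mu/3$ and the inactive multipliers vanish from time $k$
on. We bound the length $\ell=\sum_{k\le n<K}\ell_n$ of the sweep from above and from below.

\medskip\noindent\textbf{Upper bound.}
For $n\ge k$ we have $c^ns_{i(n)}(x^*)=0$, because either $i(n)$ is active or its multiplier
stays at zero. So the second equality in \eqref{eq:key}, with $y=x^*$, says that
$\ip{v^{n+1}-v^n}{w^{n+1}}_H=-\gamma^n\le0$. By \eqref{eq:linearize},
\[
 e_{n+1}^2+\ell_n^2-e_n^2=2\ip{w^{n+1}-w^n}{w^{n+1}}_H
 \le2\delta_k(e_n+e_{n+1})e_{n+1}\le\delta_k(e_n^2+3e_{n+1}^2).
\]
With $\lambda_k=(1+\delta_k)/(1-3\delta_k)\ge1$, this gives
\begin{equation}\label{eq:onestep}
 e_{n+1}^2+\ell_n^2\le\lambda_k\,e_n^2 .
\end{equation}
Using the Cauchy--Schwarz inequality and iterating \eqref{eq:onestep} along the sweep, we
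get
\begin{equation}\label{eq:upper}
 e_K^2+\frac{\ell^2}{M}\le e_K^2+\sum_{k\le n<K}\ell_n^2\le\lambda_k^M e_k^2 .
\end{equation}

\medskip\noindent\textbf{Lower bound.}
Let $J=\{i:z_i^K>0\}$, which consists of active constraints. For $i\in J$, let $x^n$ be the
point reached by the last visit to $i$ in the sweep. Then $z_i^n=z_i^K>0$, so
$s_i(x^n)=0=s_i(x^*)$ by Lemma~\ref{lem:visit}. Hence $\ip{a_i}{w^K}=\ip{a_i}{x^K-x^n}$.
Since $\|x^K-x^n\|_H\le\ell$, we conclude that $p_J(w^K)\le\ell$.

Next, $\nabla f(x^K)=-A^Tz^K$ lies in $V_J$, and it tends to $\nabla f(x^*)$ as
$k\to\infty$. The finitely many subspaces $V_{J'}$ that miss $\nabla f(x^*)$ are at positive
distance from it. So for large $k$, the space $V_J$ contains $\nabla f(x^*)$, and hence also
$Hv^K$. Now \eqref{eq:mu} and \eqref{eq:linearize} give
\begin{equation}\label{eq:lower}
 \ell\ge p_J(w^K)\ge p_J(v^K)-\delta_ke_K\ge\mu\|v^K\|_H-\delta_ke_K
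 \ge(\mu-2\delta_k)\,e_K .
\end{equation}

Together, \eqref{eq:upper} and \eqref{eq:lower} yield
\[
 e_K^2\le\frac{M\lambda_k^M}{M+(\mu-2\delta_k)^2}\;e_k^2 .
\]
The factor on the right tends to $M/(M+\mu^2)<\rho^2$ as $k\to\infty$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{Proofs of Corollary~\ref{cor:dual} and Theorem~\ref{thm:stochastic}}
\label{sec:rest}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
Each iteration has at most $m$ steps, so \eqref{eq:rate} and \eqref{eq:onestep} give
$e_n=O(\rho^\nu)$ throughout iteration $\nu$. Moreover,
\[
 |c^n|\,\|a_{i(n)}\|=\|\nabla f(x^{n+1})-\nabla f(x^n)\|=O(e_n+e_{n+1}).
\]
Hence $\sum_n\|z^{n+1}-z^n\|=\sum_n|c^n|<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
Subsection~\ref{sec:part1} used \eqref{eq:memory} only for constraints that are visited
finitely often. Under Property~\ref{p:rand}, with probability $1$ there are none. So part 1
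of Theorem~\ref{thm:main} and Proposition~\ref{prop:active} hold for the variant, with the
same proof.

For the rate, group the iterations into consecutive blocks of $m$. Conditionally on the
earlier blocks, there is probability at least $\tau^m$ that, for every $j$, the $j$th
iteration of a block visits constraint $j$. With probability $1$, therefore, infinitely many
blocks are sweeps, each of at most $m^2$ steps. Lemma~\ref{lem:sweep} does not rely on
\eqref{eq:memory}. It gives a $\rho_1<1$, depending only on the problem, such that all but
finitely many of these blocks multiply the error by at most $\rho_1$. Each such block
contains an iteration that satisfies the inequality in \eqref{eq:rate} with
$\rho=\rho_1^{1/m}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bregman(1967)]{bregman}
L.~M. Bregman. The relaxation method of finding the common point of convex sets and its
application to the solution of problems in convex programming. \emph{USSR Computational
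Mathematics and Mathematical Physics}, 7(3):200--217, 1967.

\bibitem[Censor and Zenios(1997)]{cz}
Y.~Censor and S.~A. Zenios. \emph{Parallel Optimization: Theory, Algorithms, and
Applications}. Oxford University Press, 1997.

\bibitem[Chen and Teboulle(1993)]{ct}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm
using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem[Combettes(2001)]{combettes}
P.~L. Combettes. Quasi-Fej\'erian analysis of some optimization algorithms. In
\emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their
Applications}, pages 115--152. Elsevier, 2001.

\bibitem[Deutsch and Hundal(1994)]{dh}
F.~Deutsch and H.~Hundal. The rate of convergence of Dykstra's cyclic projections algorithm:
the polyhedral case. \emph{Numerical Functional Analysis and Optimization}, 15:537--565,
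1994.

\bibitem[Hundal and Deutsch(1997)]{hd}
H.~Hundal and F.~Deutsch. Two generalizations of Dykstra's cyclic projections algorithm.
\emph{Mathematical Programming}, 77:335--355, 1997.

\bibitem[Iusem(1991)]{iusem}
A.~N. Iusem. On dual convergence and the rate of primal convergence of Bregman's convex
programming method. \emph{SIAM Journal on Optimization}, 1(3):401--423, 1991.

\bibitem[Iusem and De~Pierro(1990)]{idp}
A.~N. Iusem and A.~R. De~Pierro. On the convergence properties of Hildreth's quadratic
programming algorithm. \emph{Mathematical Programming}, 47:37--51, 1990.

\bibitem[Kiwiel(1997)]{kiwiel}
K.~C. Kiwiel. Free-steering relaxation methods for problems with strictly convex costs and
linear constraints. \emph{Mathematics of Operations Research}, 22(2):326--349, 1997.

\bibitem[Luo and Tseng(1993)]{lt}
Z.-Q. Luo and P.~Tseng. On the convergence rate of dual ascent methods for linearly
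constrained convex minimization. \emph{Mathematics of Operations Research}, 18(4):846--867,
1993.

\bibitem[Pang(2017)]{pang}
C.~H.~J. Pang. Nonasymptotic and asymptotic linear convergence of an almost cyclic SHQP
Dykstra's algorithm for polyhedral problems. arXiv:1707.03081, 2017.

\bibitem[Sonthalia and Gilbert(2020)]{sg}
R.~Sonthalia and A.~C. Gilbert. Project and Forget: solving large-scale metric constrained
problems. arXiv:2005.03853, 2020.

\bibitem[Tseng and Bertsekas(1991)]{tb}
P.~Tseng and D.~P. Bertsekas. Relaxation methods for problems with strictly convex costs and
linear constraints. \emph{Mathematics of Operations Research}, 16(3):462--481, 1991.

\end{thebibliography}

\end{document}
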